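# A Further Comment on "Using Randomization to Break the Curse of Dimensionality": One State Variable Carries All the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bray (2022) argued that the dynamic programs solved by Rust's (1997) randomized algorithm are nearly memoryless: all but $O(\log d)$ of their $d$ state variables can be swapped, one at a time, for uniform noise. Under the same hypotheses, I reduce $O(\log d)$ to one. After a piecewise translation of the state space, the program is approximated by another in which $d-1$ state variables are jointly and exactly *i.i.d.* uniform. I then extend the limitation beyond Rust's algorithm. Under a mild continuity condition, a transition law's value functions all have polynomial-size summaries if and only if the law is, up to relabeling and arbitrarily small error, uniform noise plus $O(\log d)$ bits. I also find the sharp order of the number of variables that matter in the original coordinates.

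*Keywords*: Markov decision process; curse of dimensionality; random value iteration; information-based complexity; randomness extraction.

## 1 Introduction

Rust (1997) showed that some $d$-dimensional value functions can be recovered everywhere from a random sample of polynomially many states. Bray (2022) asked which dynamic programs permit this. His main theorem states that each has an approximation in which all but $O(\log d)$ state variables are individually dispensable: replacing any one of them with a uniform shock barely moves the value function.

That theorem leaves three questions open. First, many small effects can add up to a large one, so it does not say that the dispensable variables can be replaced together. Second, it compares value functions, so it does not say that the original dynamics forget anything. Third, it concerns one algorithm, and a cleverer sampler, a sieve, or a neural network might do better. Later positive results for mesh methods still assume density bounds (Belomestny et al., 2024). The lower bounds of Chow and Tsitsiklis (1989) and Belomestny (2026) concern the worst transition law in a class, so they do not classify a given law.

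I answer all three questions. Under Bray's hypotheses, $d-1$ variables can be replaced at once, provided we first cut the state space into polynomially many slabs and shift each one (Proposition 2). If a method of any kind can summarize the value function for every bounded utility, then the dynamics themselves approximately have this form after a relabeling, and conversely (Propositions 1 and 3). Finally, I determine the sharp form of Bray's one-at-a-time count, which changes character when the discount factor times the number of actions crosses one (Proposition 4).

## 2 Setup

I use the following conventions.

- All functions are Borel. Unmarked integrals are Lebesgue integrals over $[0,1]^d$.
- $\|\cdot\|$ is the supremum norm, $\|\cdot\|_1$ is the $L^1$ norm, and $x_+\equiv\max(x,0)$.
- A sequence indexed by $d\ge2$ is *polynomial* if it is bounded by a polynomial in $d$. I drop the index when $d$ is fixed.
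- For a bounded positive density $q$, $q^i(t_i|t_{<i})$ is the conditional density of the $i$th coordinate given the earlier ones.
- References to Bray's numbered statements are to his December 2021 version.

The $d$th dynamic program has state space $[0,1]^d$, utility $u_{da}(s)$, and transition density $p_{da}(t|s)$. The action set $\mathbb A$ and the discount factor $\beta\in(0,1)$ do not vary with $d$. I call each $p_a(\cdot|s)$ a *row* of $p$, and write
$$\Delta(p,q)\equiv\sup_{s,a}\|p_a(\cdot|s)-q_a(\cdot|s)\|_1 .$$
The value function $V$ is the fixed point of
$$(\Gamma V)(s)\equiv\max_{a}\;u_a(s)+\beta\int V(t)p_a(t|s)\,dt .$$
If $W$ is the fixed point of a $\beta$-contraction $\Gamma'$, then
$$\|W-V\|\le\|\Gamma'V-V\|/(1-\beta).\tag{1}$$
In particular, when $|u|\le K$, replacing $p$ with $q$ moves the value function by at most $K\Delta(p,q)/(1-\beta)^2$.

**Assumption 1.** *Transition densities are finite and strictly positive.*

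**Assumption 2.** *There is a polynomial sequence $K_d\ge1$ with $|u_{da}(s)|\le K_d$.*

**Assumption 3.** *The number of actions, $A\equiv|\mathbb A|$, is finite.*

**Assumption 4.** *There is a polynomial sequence $\Lambda_d$ with $\|p_{da}(\cdot|s)-p_{da}(\cdot|r)\|_1\le e^{\Lambda_d}\|s-r\|$ for all $a,s,r$.*

Assumptions 1–3 are those of Bray's main theorem, and I maintain them throughout. Only Proposition 3 uses Assumption 4. It allows exponentially large Lipschitz constants, so it is much weaker than Bray's Assumptions 5 and 6.

## 3 Breaking the Curse of Dimensionality

Given states $m_1,\dots,m_b$ and positive weights $w$, let $\hat V$ be the fixed point of
$$(\hat\Gamma V)(s)\equiv\max_a\;u_a(s)+\beta\,\frac{\sum_{j}V(m_j)w_a(m_j|s)}{\sum_{j}w_a(m_j|s)}.\tag{2}$$
*Rust's algorithm* draws the $m_j$ independently and uniformly and sets $w=p$. Following Bray, a sequence of programs is *strongly Rust solvable* if, for each $\epsilon>0$, some polynomial sample size gives $\sup_d\mathrm E\|\hat V_d-V_d\|<\epsilon$. It is *weakly Rust solvable* if the same holds with $\|\cdot\|_1$.

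Rust's algorithm collects a short summary of the problem, from which it can value any state. The next definition keeps only that feature.

**Definition 1.** *A* method of size $n$ *knows $p$ and $\beta$, and has a random seed and unlimited computing power. It adaptively asks $n$ questions about $u$. Each is either an arbitrary yes-or-no question or a request for $(u_a(t))_{a\in\mathbb A}$ at a chosen state $t$. Given any state $s$, it then reports $\hat V(s)$ as a function of the seed, the answers, $s$, and $(u_a(s))_{a\in\mathbb A}$. Its* error *on $u$ is $\sup_s\mathrm E|\hat V(s)-V(s)|$.*

**Definition 2.** *A sequence of transition densities is* tractable *if, for each $\epsilon>0$, there are methods of polynomial size with error at most $\epsilon$ on every utility with $|u|\le1$. It is* Rust tractable *if these methods can be taken to be Rust's algorithm.*

**Definition 3.** *A function $\nu\ge0$ is a* $\delta$-envelope *of a set of densities if $\int(f-\nu)_+\le\delta$ for each $f$ in the set. Its* mass *is $\int\nu$. Let $N_d(\delta)$ be the infimum of the masses of the $\delta$-envelopes of the rows of $p_d$.*

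A positive envelope $\nu$ defines a *clipped* version of Rust's algorithm. It draws the $m_j$ from the density $\nu/\int\nu$ and uses (2) with $w=\min(p/\nu,1)$. If $\nu$ is a constant upper bound on $p$, this is Rust's original algorithm.

**Proposition 1.** *A sequence of transition densities is tractable if and only if $N_d(\delta)$ is polynomial for every $\delta>0$. If it is Rust tractable, it has constant $\delta$-envelopes of polynomial mass for every $\delta>0$.*

*Moreover, fix any $p$, and suppose a method of size $n\ge1$ has error at most $\epsilon\le1/2$ whenever $|u|\le1$. Then a clipped version of Rust's algorithm with at most $Cn\epsilon^{-4}\log(n/\epsilon)$ states has error at most $C\epsilon$ whenever $|u|\le1$. Here $C$ depends only on $\beta$ and $A$.*

Thus, at fixed accuracy, a random sample is within a logarithmic factor of the best possible summary, up to a constant factor in the error. This holds for each transition law separately.

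The substance of the proposition is that an envelope is necessary. Sufficiency is a routine extension of Rust's idea, using general sampling densities (as in Bray's online appendix) and truncated weights (Ionides, 2008). The quantity $N_d(0)$ is the pushforward coverability coefficient of Amortila et al. (2024). Chatterjee and Diaconis (2018) give a related necessary sample size for importance sampling from a given proposal.

For an example, let $k$ state variables follow independent copies of a scalar chain with bounded transition density $g$, and let the rest be uniform noise. Suppose $g(\cdot|0)$ and $g(\cdot|1)$ are different distributions. A $\delta$-envelope satisfies $1-\delta\le\int\sqrt{\nu f}$ for each row $f$. Averaging over the $2^k$ corner states and applying the Cauchy–Schwarz inequality gives
$$N_d(\delta)\ge(1-\delta)^2\rho^{-k},\qquad \rho\equiv\frac14\int_0^1\Big(\sqrt{g(x|0)}+\sqrt{g(x|1)}\Big)^2dx<1.\tag{3}$$
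Also $N_d(0)\le\|g\|^k$. So this sequence is tractable exactly when $k=O(\log d)$.

Definition 1 covers any procedure that stores its continuation values in $n$ bits, however it finds them. It does not cover procedures that simulate afresh from each requested state, whose cost need not grow exponentially with $d$ (Kearns et al., 2002). Definition 2 uses Bray's class of bounded utilities, which is larger than Rust's Lipschitz class. But the obstruction is local: by Lemma 1, handling all utilities in a fixed neighborhood of a given one already forces an envelope on the optimally controlled transitions.

## 4 Limitation of Randomization

I first recall Bray's measure of a variable's importance, in the general form of his online appendix.

**Definition 4.** *Let $q$ be a bounded transition density and $\mu$ a bounded positive reference density. To* switch off *variable $i$ is to replace $q$ with $q^{-i}\equiv q\mu^i/q^i$. The variable is* $\epsilon$-dependent *if this moves the value function by less than $\epsilon$ in $L^1$. Otherwise it is* $\epsilon$-essential. *Unless stated otherwise, $\mu=1$.*

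The next two definitions describe a stronger kind of forgetfulness.

**Definition 5.** *For $L\in\mathbb N$, split each $t\in[0,1)^d$ into a* regime *$j\equiv\lfloor Lt_d\rfloor$ and a* shock *$z\equiv(t_1,\dots,t_{d-1},Lt_d-j)$. A transition density* has $L$ regimes *if $z$ is uniform under each of its rows.*

In such a program, under any policy, each shock is independent of all earlier states and actions. So the first $d-1$ state variables are jointly and exactly *i.i.d.* uniform. The past reaches the present only through the regime, which holds $\log_2L$ bits and may also depend on the current shock.

**Definition 6.** *A* relabeling *is a Borel bijection $\Phi$ of $[0,1]^d$ that carries some positive density $\mu$ to the uniform density. The relabeled program has utility $u\circ\Phi^{-1}$, transition density $p^\Phi_a(\Phi t|\Phi s)\equiv p_a(t|s)/\mu(t)$, and value function $V\circ\Phi^{-1}$. An* $L$-slab translation *is a relabeling that maps $(z,j)$ to $(z+v_j \bmod 1,\;j)$ for some vectors $v_0,\dots,v_{L-1}$, and fixes the points outside $[0,1)^d$.*

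A slab translation preserves Lebesgue measure, so it does not affect the performance of Rust's algorithm.

**Proposition 2.** *Consider a weakly Rust solvable sequence of dynamic programs, and let $\delta>0$.*

*(i) There are a polynomial sequence $L_d$ and $L_d$-slab translations with the following property. Each relabeled transition density can be replaced by one with $L_d$ regimes, keeping the utility fixed, while moving the value function by less than $\delta$ in $L^1$.*

*(ii) Without relabeling, $p_d$ can be replaced by a polynomially bounded density whose value function $W_d$ satisfies $\|W_d-V_d\|_1<\delta$ and*
$$\sum_{i=1}^d\|W_d^{-i}-W_d\|_1=O(K_d\log d),$$
*where $W_d^{-i}$ is the value function with variable $i$ switched off. Hence $O((K_d/\epsilon)\log d)$ variables are $\epsilon$-essential.*

*For strongly Rust solvable sequences, both $\delta$-approximations hold in the supremum norm.*

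*(iii) The count in (ii) is sharp. Suppose $12/(\beta(1-\beta))\le K/\epsilon\le d/\log d$. There is a program with $|u|\le K$ and $p\le d$ such that any replacement density $q\le d^{C}$ with $\|W-V\|_1\le\epsilon$ has at least $c(K/\epsilon)\log d$ $\epsilon$-essential variables. Here $c>0$ depends only on $C$ and $\beta$. Sequences of these programs are strongly Rust solvable.*

Bray's Proposition 3 compares $V_d$ with the output of Rust's algorithm on the approximating program, whereas I compare true value functions. My approximating densities are polynomially bounded, so Lemma 2 gives his comparison as well. For bounded $K_d$, part (ii) therefore contains his theorem. It also improves the count his proof reports, $O((K_d/\epsilon)^3\log d)$.

Part (iii) shows that the relabeling in (i) is indispensable. It also shows that an $O(\log d)$ count in the original coordinates requires bounded $K_d$, if the approximating program keeps the utility and has a polynomially bounded density, as in Bray's construction. The single remaining variable in (i) cannot be removed either, since a fully exogenous state makes $V-\max_au_a$ constant.

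Solvability for one utility cannot restrict $p$ itself, because $u=0$ is solvable under any dynamics. Tractability does restrict $p$.

**Proposition 3.** *Under Assumption 4, a sequence of transition densities is tractable if and only if, for every $\delta>0$, there are relabelings $\Phi_d$, a polynomial sequence $L_d$, and transition densities $\underline p_d$ with $L_d$ regimes such that*
$$\Delta\big(p_d^{\Phi_d},\underline p_d\big)\le\delta .$$
*If the sequence is Rust tractable, each $\Phi_d$ can be an $L_d$-slab translation.*

Here a single approximation serves every state, action, and utility. The proof shows that $L_d\ge N_d(\delta)$. So (3), with $k=\lceil\log d\rceil$, shows that order $\log d$ bits can be necessary.

The last proposition counts essential variables when the approximation must be faithful to the dynamics and no relabeling is allowed. For $x\ge2$, define
$$\varphi(x)\equiv\begin{cases}x&\beta A<1,\\ x\log x&\beta A=1,\\ x^{\log A/\log(1/\beta)}&\beta A>1.\end{cases}$$

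**Proposition 4.** *(i) For any tractable sequence and any $\delta>0$, there are reference densities $\mu_d$, bounded transition densities $q_d$ with $\Delta(p_d,q_d)\le\delta$, and a constant $C$ with the following property. For every utility with $|u|\le K$ and every $\epsilon\le K/2$, at most $C\varphi(K/\epsilon)\log d$ variables of $q_d$ are $\epsilon$-essential. If the sequence is Rust tractable, we can take $\mu_d=1$.*

*(ii) Let $\epsilon\le\beta/8$. For all large $d$, some program with $|u|\le1$ and $p\le d^2$ has at least $c\,\varphi(1/\epsilon)\log d$ $\epsilon$-essential variables, where $c>0$ depends only on $\beta$ and $A$. The same holds under every bounded transition density $q$ with $\Delta(p,q)\le(1-\beta)^2\epsilon/2$.*

The exponent grows with $A$ because the decision maker can steer toward states where a switched-off variable helps. When $A\beta^3>1$, part (ii) contradicts the cubic count in the proof of Bray's Lemma 2. That proof applies (1) with the $L^1$ norm, in which the Bellman operator need not be a contraction. Lemma 5 below replaces that step.

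## Proofs

I use four standard inequalities (for the first three, see Boucheron et al., 2013).

- *Bernstein.* The average of $b$ *i.i.d.* variables with variance at most $N$ and $|X-\mathrm EX|\le2N$ misses its mean by more than $\delta$ with probability at most $2\exp(-b\delta^2/(2N+4N\delta/3))$.
- *Bounded differences.* If changing the $j$th of several independent inputs moves $X$ by at most $c_j$, then $\Pr(X>\mathrm EX+\delta)\le\exp(-2\delta^2/\sum_jc_j^2)$.
- *Maximal inequality.* If $\sigma$ is uniform on $\{-1,1\}^k$ and $X\subset[-1,1]^k$ is finite, then $\mathrm E\max_{x\in X}\sigma\cdot x\le\sqrt{2k\log|X|}$.
- *Hellinger.* Densities satisfy $\int(\sqrt f-\sqrt g)^2\le\int f\log(f/g)$.

**Lemma 1.** *Let $\pi$ be an optimal stationary policy for a bounded utility $u^\circ$. Let $r>0$, $\delta\in(0,1)$, and $\tau\equiv\beta(1-\beta)\delta$. Suppose a method of size $n\ge1$ has error at most $r\tau/8$ on every utility within $r$ of $u^\circ$. Then the infimum $N$ of the masses of $\delta$-envelopes of the rows $p_s\equiv p_{\pi(s)}(\cdot|s)$ is at most $6n/\tau^2$. If the method is Rust's algorithm, the constant $2n/\tau$ is such an envelope.*

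*Proof.* I hide independent signs in disjoint sets and show that an accurate method must learn many of them.

Take states $s_1,\dots,s_k$ and disjoint sets $B_1,\dots,B_k$ that contain none of these states. Suppose that
$$\sum_j\int_{B_j}p_{s_j}>k\delta.\tag{4}$$
For uniform $\sigma\in\{-1,1\}^k$, set $f\equiv\sum_j\sigma_j\mathbb 1_{B_j}$, $c\equiv(1-\beta)r/4$, and
$$u_a^\sigma(s)\equiv u_a^\circ(s)+cf(s)-\tfrac r2\mathbb 1\{a\ne\pi(s)\}.$$
This utility is within $r$ of $u^\circ$. Let $P$ be the transition operator of $\pi$, let $G\equiv\sum_{l\ge0}\beta^lP^l$, and let $V^\circ$ be the value function of $u^\circ$.

The value function of $u^\sigma$ is $V^\sigma\equiv V^\circ+cGf$. Indeed, with continuation value $V^\sigma$, action $\pi(s)$ yields exactly $V^\sigma(s)$. Any other action yields at most $V^\sigma(s)-r/2+2c\beta/(1-\beta)\le V^\sigma(s)$.

Define
$$x_j\equiv4(V^\sigma(s_j)-V^\circ(s_j))/r=(1-\beta)(Gf)(s_j)\in[-1,1].$$
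Define $\hat x_j$ by replacing $V^\sigma$ with $\hat V$ and projecting onto $[-1,1]$. Then $\mathrm E|\hat x_j-x_j|\le\tau/2$, and
$$\mathrm E(\sigma_jx_j)=(1-\beta)(G\mathbb 1_{B_j})(s_j)\ge\beta(1-\beta)\int_{B_j}p_{s_j}.$$
With (4), this gives
$$\mathrm E(\sigma\cdot\hat x)>k\tau/2.\tag{5}$$
The utilities at the $s_j$ do not depend on $\sigma$, so $\hat x$ is determined by the seed and the answers. Within this family of utilities, each question has at most two possible answers. Given the seed, $\hat x$ therefore takes at most $2^n$ values. The maximal inequality and (5) give $k\tau/2<\sqrt{2kn\log2}$, so $k\le6n/\tau^2$.

It remains to arrange (4) for any positive integer $k$ with $k-1<N$. Choose the states successively, and put $\nu_0\equiv0$ and $\nu_j\equiv\max_{l\le j}p_{s_l}$. Since $\int\nu_{j-1}\le j-1<N$, some $s_j$ has $\int(p_{s_j}-\nu_{j-1})_+>\delta$. Hence $\int\nu_k>k\delta$. Let $B_j$ be the set of points outside $\{s_1,\dots,s_k\}$ at which $j$ is the first index attaining $\nu_k$. Then (4) holds. It follows that $N$ is finite and $N\le\lceil N\rceil\le6n/\tau^2$.

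For Rust's algorithm, let $M\equiv2n/\tau$, and suppose $\int(p_s-M)_+>\delta$ for some $s$. Then (4) holds with $k=1$, $s_1=s$, and $B_1=\{p_s>M\}\setminus\{s\}$. This set has measure at most $1/M$. Unless the sample hits it, $\hat x_1$ does not depend on $\sigma_1$. So $\mathrm E(\sigma_1\hat x_1)\le n/M=\tau/2$, contradicting (5). □

**Lemma 2.** *Let $\nu$ be a positive $\delta$-envelope of the rows of $p$, with mass $N$ and $0<\delta\le1/6$. If*
$$4A(b+1)\exp\big(-b\delta^2/(3N)\big)\le\delta,\tag{6}$$
*then the clipped algorithm has error at most $14K\delta/(1-\beta)^2$ whenever $|u|\le K$. Condition (6) holds for some $b=O(N\delta^{-2}\log(AN/\delta))$.*

*Proof.* Let $R\equiv K/(1-\beta)$, which bounds $|V|$ and $|\hat V|$. For a state $x$ and action $a$, define
$$Y_j\equiv Nw_a(m_j|x),\qquad Z_j\equiv\frac{Y_j}{2R}\Big(V(m_j)-\int Vp_a(\cdot|x)\Big).$$
Then $|Z_j|\le Y_j\le N$. For fixed $x$, the envelope property gives $1-\delta\le\mathrm EY_j\le1$ and $|\mathrm EZ_j|\le\delta$. Both variances are at most $N$. By Bernstein's inequality, both sample averages are within $\delta$ of their means, except with probability $4\exp(-b\delta^2/(3N))$.

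For $x=m_j$, condition on $m_j$ and replace the $j$th term by an independent copy of the others. This moves each average by at most $2N/b$, which is at most $\delta$ by (6).

Now fix $s$. With probability at least $1-\delta$, we have $|\sum Z_j|\le3\delta b$ and $\sum Y_j\ge(1-3\delta)b\ge b/2$ for every action and every $x\in\{s,m_1,\dots,m_b\}$. On this event, $|\hat\Gamma V-V|\le12R\delta$ on that finite set. The operator $\hat\Gamma$ is a $\beta$-contraction on functions on that set, so (1) gives $|\hat V(s)-V(s)|\le12R\delta/(1-\beta)$. The complementary event adds at most $2R\delta$ to the expected error. □

Call an envelope *regular* if it is bounded and at least one. There is a regular $\delta$-envelope of mass at most $N_d(\delta/2)+2$. To build it, take a nearly minimal $(\delta/2)$-envelope, cap it so that it loses at most $\delta/2$ of mass, and add one.

*Proposition 1 Proof.* When $u^\circ=0$, every constant policy is optimal. Apply Lemma 1 with $r=1$ to each of them, and add the envelopes. A method of size $n$ with error $\epsilon=\beta(1-\beta)\delta/8$ thus gives
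$$N_d(\delta)\le 6An/(8\epsilon)^2 .$$
If the method is Rust's algorithm, the constant $n/(4\epsilon)$ is a $\delta$-envelope. This proves necessity. Lemma 2, applied to regular envelopes, proves sufficiency.

For the last claim, apply Lemma 2 to a regular $2\delta$-envelope, which has mass $O(n/\epsilon^2)$. If $2\delta>1/6$, the claim is immediate for large $C$, because the error never exceeds $2/(1-\beta)$. □

The next lemma uses random shifts to extract uniform noise from a whole family of densities. The device of applying a union bound to a random map is borrowed from the theory of deterministic extractors (see Trevisan and Vadhan, 2000).

**Lemma 3.** *Let $f_1,\dots,f_n$ be densities with $\int(f_l-M)_+\le\delta$. Suppose each row of $p$ is within $\delta$ in $L^1$ of a mixture of them. If $L\ge2M(1+\log n)/\delta^2$, there are an $L$-slab translation $T$ and a positive transition density $\underline p\le L$ with $L$ regimes such that $\Delta(p^T,\underline p)\le5\delta$.*

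*Proof.* Write points as $(z,j)$. If $t$ has density $f$, the shock of $T(t)$ has density
$$h_f(z)\equiv\frac1L\sum_{j=0}^{L-1}f(z-v_j,j),$$
with subtraction modulo one. The map $f\mapsto h_f$ is linear and does not increase the $L^1$ norm.

Draw the $v_j$ independently and uniformly from $[0,1)^d$. Fix $l$, and let $g\equiv\min(f_l,M)$ and $\gamma\equiv\int g\in[1-\delta,1]$. For each $z$, the random variable $h_g(z)$ has mean $\gamma$ and variance at most $L^{-1}\int g^2\le M/L$. Hence
$$\mathrm E\|h_g-\gamma\|_1\le\sqrt{M/L}\le\delta.$$
Let $\gamma_j\le M/L$ be the integral of $g$ over slab $j$. Changing $v_j$ moves $\|h_g-\gamma\|_1$ by at most $2\gamma_j$, and $\sum_j(2\gamma_j)^2\le4M/L$. The bounded differences inequality gives
$$\Pr\big(\|h_g-\gamma\|_1>2\delta\big)\le\exp\big(-\delta^2L/(2M)\big)<1/n.$$
Some choice of shifts therefore avoids this event for every $l$. For that choice, $\|h_{f_l}-1\|_1\le4\delta$ for all $l$. It follows that $\|h_f-1\|_1\le5\delta$ for every row $f$ of $p$.

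The relabeled row is $f(z-v_j,j)$. Replace it with
$$\underline f(z,j)\equiv f(z-v_j,j)/h_f(z),$$
and set $\underline f=1$ outside $[0,1)^d$. Then $L^{-1}\sum_j\underline f(z,j)=1$, so the shock is uniform and $0<\underline f\le L$. The replacement moves the row by $\int h_f|1/h_f-1|=\|h_f-1\|_1\le5\delta$. □

The next lemma starts from the entropy chain rule, as Bray's Lemma 1 does. It then uses martingale orthogonality and the Hellinger distance in place of Pinsker's inequality.

**Lemma 4.** *Let $q\le M\mu$ be bounded positive densities, with $M\ge3$. Let $\kappa_i\equiv\int q\log(q/q^{-i})$ and $|f|\le1$. Then*
$$\sum_i\kappa_i\le\log M\qquad\text{and}\qquad\sum_i\Big|\int f(q^{-i}-q)\Big|\le4\log M.$$

*Proof.* Expectations are under $q$. The chain rule gives $\sum_i\kappa_i=\int q\log(q/\mu)\le\log M$.

Let $D_i\equiv\mathrm E(f|t_{\le i})-\mathrm E(f|t_{<i})$. Then $|D_i|\le2$ and $\sum_i\mathrm ED_i^2\le1$. The densities $q$ and $q^{-i}$ share the law of $t_{<i}$ and the conditional law of $t_{>i}$ given $t_{\le i}$. Therefore
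$$\int f(q^{-i}-q)=\mathrm E\int_0^1D_i\,(\mu^i-q^i)\,dt_i .$$
Write
$$\mu^i-q^i=2\sqrt{q^i}\big(\sqrt{\mu^i}-\sqrt{q^i}\big)+\big(\sqrt{\mu^i}-\sqrt{q^i}\big)^2 .$$
The Hellinger inequality gives $\mathrm E\int_0^1(\sqrt{\mu^i}-\sqrt{q^i})^2dt_i\le\kappa_i$. By Cauchy–Schwarz,
$$\Big|\int f(q^{-i}-q)\Big|\le2\sqrt{\kappa_i\,\mathrm ED_i^2}+2\kappa_i.$$
Summing and applying Cauchy–Schwarz again gives $2\sqrt{\log M}+2\log M\le4\log M$. □

**Lemma 5.** *Let $\mu$ be a reference density, let every row of $q$ be at most $M\mu$ with $M\ge3$, and let $|u|\le K$. Let $W$ and $W^{-i}$ be the value functions under $q$ and $q^{-i}$.*

*(a) For $\epsilon\le K/2$, at most $C\varphi(K/\epsilon)\log M$ variables are $\epsilon$-essential, where $C$ depends only on $\beta$ and $A$.*

*(b) If $q$ does not depend on the action, then $\sum_i\|W^{-i}-W\|_1\le12K\log M/(1-\beta)^3$.*

*Proof.* The difficulty is that the relevant policy and dynamics both vary with $i$. I remove the dependence of the dynamics first, and that of the policy second.

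Let $R\equiv K/(1-\beta)$ and $E_i\equiv|W^{-i}-W|\le2R$. Define
$$g_i(s,a)\equiv\frac1R\Big|\int W(q_a^{-i}-q_a)(\cdot|s)\Big|\le2,$$
and let $\kappa_i(s,a)$ be the divergence in Lemma 4 for the row $q_a(\cdot|s)$. Put $e_i\equiv2g_i+4\kappa_i/(1-\beta)$. Lemma 4 gives
$$\sum_ie_i(s,a)\le12\log M/(1-\beta)\quad\text{for all }s,a.\tag{7}$$
The two Bellman equations imply
$$E_i(s)\le\beta\max_a\Big(Rg_i(s,a)+\int E_i\,q^{-i}_a(\cdot|s)\Big).$$
Let $\pi_i$ select a maximizer. Write $\mathrm E_i'$ and $\mathrm E_i$ for expectations under $\pi_i$ from $s_0=s$, with dynamics $q^{-i}$ and $q$, respectively. Iterating $H$ times gives
$$E_i(s)\le R\sum_{n<H}\beta^{n+1}\mathrm E_i'\,g_i(s_n,a_n)+2R\beta^H .$$

Apply $y\le2x+2(\sqrt x-\sqrt y)^2$ to the two densities of the path $(s_1,\dots,s_n)$. This is a standard change of measure (see Foster et al., 2021). With the Hellinger inequality and the chain rule, it gives
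$$\mathrm E_i'\,g_i(s_n,a_n)\le2\,\mathrm E_i\,g_i(s_n,a_n)+4\sum_{l<n}\mathrm E_i\,\kappa_i(s_l,a_l).$$
Substituting and exchanging the order of summation yields
$$E_i(s)\le R\sum_{n<H}\beta^n\,\mathrm E_i\,e_i(s_n,a_n)+2R\beta^H.\tag{8}$$

In case (b), $e_i$ does not depend on the action, and the law of $s_n$ does not depend on $i$. Let $H\to\infty$, sum over $i$ using (7), and integrate over $s$.

For (a), split $\mathrm E_i\,e_i(s_n,a_n)$ according to the actions $(a_0,\dots,a_n)$, and drop the indicator that $\pi_i$ chooses them. This bounds it by a sum of $A^{n+1}$ expectations under fixed action sequences, whose path laws do not depend on $i$. So (7) and (8) give
$$\sum_i\big(\|E_i\|_1-2R\beta^H\big)_+\le\frac{12AR\log M}{1-\beta}\sum_{n<H}(\beta A)^n .$$
Take the least $H$ with $2R\beta^H\le\epsilon/2$. Each $\epsilon$-essential variable then contributes at least $\epsilon/2$ on the left. Since $H=\log(K/\epsilon)/\log(1/\beta)+O(1)$, we have $(K/\epsilon)\sum_{n<H}(\beta A)^n=O(\varphi(K/\epsilon))$. □

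*Proposition 2 Proof.* For (i) and (ii), I first build an approximating transition density whose rows are mixtures of two fixed densities.

Assume $\delta<1$, and let $\eta\equiv(1-\beta)^2\delta/13$. Choose a polynomial sample size $b$ for which Rust's algorithm has expected error at most $\eta$ in the relevant norm. Let $M\equiv\max(b,3,K/\eta)$ and $\bar u\equiv\max_au_a$. From (2),
$$\bar u(s)+\beta\min_j\hat V(m_j)\le\hat V(s)\le\bar u(s)+\beta\max_j\hat V(m_j).\tag{9}$$

Given a bounded function $f$, choose disjoint sets $S^+$ and $S^-$ of measure $1/M$ on which $f$ is largest and smallest, respectively. Let $q^\pm\equiv M\mathbb 1_{S^\pm}$ and $\alpha^\pm\equiv\int fq^\pm$. A point selected from the sample by any rule has density at most $b\le M$. Hence
$$\alpha^-\le\mathrm E\min_jf(m_j)\le\mathrm E\max_jf(m_j)\le\alpha^+.\tag{10}$$
I use the transition density $q(\cdot|s)\equiv\theta(s)q^++(1-\theta(s))q^-$, with value function $W$, choosing $f$ and $\theta:[0,1]^d\to[0,1]$ as follows.

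In the strong case, take $f=V$. By (9) and (10),
$$\bar u+\beta\alpha^--2\eta\le V\le\bar u+\beta\alpha^++2\eta.$$
So we can choose $\theta$ with $|\bar u(s)+\beta\int Vq(\cdot|s)-V(s)|\le2\eta$ for all $s$. Then (1) gives $\|W-V\|\le2\eta/(1-\beta)$.

In the weak case, take $f=\bar u$. Evaluating (9) at the sample points shows that each $(1-\beta)\hat V(m_l)$ lies between $\min_j\bar u(m_j)$ and $\max_j\bar u(m_j)$. By (9) and (10), some $\theta$ therefore satisfies
$$\mathrm E\hat V(s)=\bar u(s)+\frac{\beta}{1-\beta}\big(\theta(s)\alpha^++(1-\theta(s))\alpha^-\big).$$
Reset $\theta$ to one on $S^+$ and to zero on $S^-$. Both sets are now absorbing, so $\int Wq^\pm=\alpha^\pm/(1-\beta)$. Thus $W=\mathrm E\hat V$ outside $S^+\cup S^-$, and
$$\|W-V\|_1\le\eta+\frac{4K}{M(1-\beta)}\le\frac{5\eta}{1-\beta}.$$

In either case, mix $q^+$ and $q^-$ with the uniform density, giving the latter weight $\eta/K$. The rows become positive and remain at most $M$. The total error is at most $7\eta/(1-\beta)^2$. Lemma 5(b) now proves (ii).

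For (i), apply Lemma 3 to these two densities with tolerance $\eta/K$. The required $L$ is polynomial, and the value function moves by at most a further $5\eta/(1-\beta)^2$.

For (iii), let $k\equiv\lfloor\log_2d\rfloor$ and $g\equiv\lfloor\beta(1-\beta)K/(12\epsilon)\rfloor$. The hypothesis gives $g\ge1$ and $kg<d$. Form $k$ disjoint groups of $g$ variables from $t_2,\dots,t_d$. Divide the range of $t_1$ into $g^k$ equal intervals, one for each way of *selecting* one variable per group. Let $B$ be the set of states whose selected variables all exceed $1/2$. It has measure $2^{-k}$.

Give one action utility $(1-\beta)K\mathbb 1_B$ and all others utility $-K$. The first action is optimal under any dynamics. Every value function is at most $\bar V\equiv(1-\beta)K\mathbb 1_B+\beta K$. Let each row of $p$ be
$$(1-\epsilon/K)2^k\mathbb 1_B+\epsilon/K\le d,$$
so that $\|V-\bar V\|\le\epsilon$. Because the rows coincide, $\hat V-V$ is constant in $s$, and Lemma 2 gives strong Rust solvability.

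Now let $q$ be as in the statement, so that $\|W-\bar V\|_1\le2\epsilon$. Draw $s$ uniformly, take the first action, and draw $t$ from $q$. Let $\rho_i$ be the probability that $t_1$ selects variable $i$. Switching off a grouped variable $i$ leaves the law of $t_1$ unchanged, so $t$ then misses $B$ with probability at least $\rho_i/2$. Hence
$$\|\bar V-W^{-i}\|_1\ge\beta(1-\beta)K\rho_i/2\ge6g\epsilon\rho_i .$$
Every variable in $I\equiv\{i:\rho_i\ge1/(2g)\}$ is therefore $\epsilon$-essential.

Let $X$ count the selected variables that lie in $I$. Under $q$, we have $\mathrm EX\ge k-kg/(2g)=k/2$. Under the uniform density, $X$ is a sum of independent indicators with total mean $|I|/g$. For $y>0$, Jensen's inequality and $q\le d^C$ give
$$e^{yk/2}\le\mathrm Ee^{yX}\le d^C\exp(e^y|I|/g).$$
Take $y=4C+2$ and use $\log d\le2k$. This yields $|I|\ge e^{-y}gk$, which proves (iii). □

*Proposition 3 Proof.* Suppose the sequence is tractable. By Proposition 1, it has regular $\delta$-envelopes $\nu$ of polynomial mass $M$. Let $\mu\equiv\nu/M$, and let $F$ be the Rosenblatt (1952) transformation
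$$F_i(t)\equiv\int_0^{t_i}\mu^i(x|t_{<i})\,dx.$$
Each $F_i$ increases continuously and strictly from zero to one in $t_i$. So $F$ is a bijection of the cube that carries $\mu$ to the uniform density. Relabeling by $F$ preserves $L^1$ distances between rows, and each row $f$ of $p^F$ satisfies $\int(f-M)_+\le\delta$.

By Assumption 4, the rows at a grid of original states approximate all rows to within $\delta$, using
$$n\le A(2+e^{\Lambda_d}/\delta)^d$$
rows. Since $\log n$ is polynomial, Lemma 3 applies to $p^F$ with polynomial $L$. The relabeling $\Phi=T\circ F$ then achieves distance $5\delta$, and $\delta$ was arbitrary. In the Rust tractable case, $\nu$ can be constant, which makes $F$ the identity.

Conversely, a density with $L$ regimes is at most $L$ almost everywhere, since its average over regimes is one. Suppose $\Phi$ carries $\mu$ to the uniform density and $\Delta(p^\Phi,\underline p)\le\delta$. Then $L\mu$ is a $\delta$-envelope of the rows of $p$. So $N_d(\delta)\le L_d$, and Proposition 1 gives tractability. □

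*Proposition 4 Proof.* For (i), take a regular $(\delta/2)$-envelope $\nu$ of polynomial mass $N$, constant in the Rust tractable case. Let $\mu\equiv\nu/N$, and replace each row $f$ of $p$ with
$$\min(f,\nu)+\mu\int(f-\nu)_+.$$
The new row is a positive density, is within $\delta$ of $f$, and is at most $(N+2)\mu$. Now apply Lemma 5(a).

For (ii), I attach groups of variables to the leaves of an action tree, a construction in the spirit of the lower bound of Kearns et al. (2002). Let $H\ge1$ be the largest integer with $\beta^H\ge8\epsilon$, and define
$$S\equiv\sum_{n=1}^H(\beta A)^n,\qquad g\equiv\Big\lfloor\frac{S}{8\epsilon A^H}\Big\rfloor\ge1,\qquad k\equiv\lfloor\log_2d\rfloor.$$
A *node* is a string of at most $H$ actions, and a *leaf* is a string of exactly $H$ actions. For large $d$, we can assign to each leaf $k$ groups of $g$ variables from $t_3,\dots,t_d$, with all groups disjoint. The number of assigned variables is
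$$A^Hgk\ge kS/(16\epsilon)\ge c\,\varphi(1/\epsilon)\log d.$$
I will make all of them $\epsilon$-essential.

The coordinate $t_1$ records a node. The empty string occupies $[0,1/2]$, and the other nodes share the remainder in equal intervals. At a node of length $n$, the coordinate $t_2$ selects $k$ variables. The $j$th is one of the $gA^{H-n}$ variables in the $j$th groups of the leaves extending that node. Each possible selection occupies an interval of $t_2$ of equal length. Utility is one if some selected variable is at most $1/2$, and zero otherwise.

Define auxiliary dynamics $p^\circ$ as follows. The next node appends the action to the current node, or is empty if the current node is a leaf. Then $t_1$ is uniform on that node's interval, and $t_2$ is uniform. Given these, the other variables are independent: the selected ones are uniform on $(1/2,1]$, and the rest are uniform on $[0,1]$. The number of nodes does not depend on $d$, so $p^\circ\le d^2$ for large $d$.

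Let $\delta\equiv(1-\beta)^2\epsilon$ and $p\equiv(1-\delta/4)p^\circ+\delta/4$. Every $q$ in the statement, including $p$ itself, has $\Delta(q,p^\circ)\le\delta$. Under $p^\circ$, utility is zero after the initial date. So the value function under $q$ satisfies $W\le u+\delta/(1-\beta)$.

Switch off a variable $i$ assigned to leaf $\ell$. Start at the empty node and play the actions that spell $\ell$. The switch does not alter the one-step law of $(t_1,t_2)$. So at date $n\in\{1,\dots,H\}$, variable $i$ is selected with probability at least $A^{n-H}/g-n\delta$. Given that it is selected, it falls below $1/2$ with probability one half. At every state with $s_1\le1/2$, therefore,
$$W^{-i}(s)-W(s)\ge\frac12\sum_{n=1}^H\beta^n\Big(\frac{A^{n-H}}{g}-n\delta\Big)-\frac{\delta}{1-\beta}\ge\frac{S}{2gA^H}-\frac{2\delta}{(1-\beta)^2}\ge2\epsilon .$$
These states have measure one half, so $\|W^{-i}-W\|_1\ge\epsilon$. □
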